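# Identifying Persistent Agents from One Reading of Their Activity Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the open client–server model of Dutta, Rajab, Vasconcelos and Anubi, each agent has an exponentially weighted activity score with gain $\beta$. We ask whether one reading of these scores, started from unknown values, determines which agents are persistent. Participation is Bernoulli, with rates bounded away from 0 and 1. The rates are at most $p_{\rm N}$ for non-persistent agents and at least $p_{\rm P}>p_{\rm N}$ for persistent ones. We take $\beta<1/2$, so that the score does not determine the activity history. Outside a set of gains of Hausdorff dimension zero, the answer changes at $\beta_c=1-\exp(-\min\{H(p_{\rm N}),H(p_{\rm P})\})$, where $H$ is binary entropy. Above $\beta_c$, all $N$ agents can be identified after $\Theta(\log N)$ steps. Below it, the error stays bounded away from zero forever. For symmetric classes and the non-exceptional gains in an explicit interval above $\beta_c$, we find the exact constant in the waiting time. Exceptions do occur: if $1/(1-\beta)$ is a Pisot number, then $O(\log N)$ steps suffice even below $\beta_c$.

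## I. Introduction

A server whose clients come and go often summarizes each client's attendance by a moving average. This number may be the only record that is stored or passed on, so it is useful to know what can be inferred from it.

Dutta, Rajab, Vasconcelos and Anubi [1] consider $N$ agents, of which an unknown subset $\mathcal X$ is *persistent*. Their server must find $\mathcal X$ in order to track the mean of its active members. From the activity indicators $s_i(t)\in\{0,1\}$ it forms the scores
$$a_i(t+1)=(1-\beta)a_i(t)+\beta s_i(t),\qquad a_i(0)\in[0,1],\tag{1}$$
with $\beta=1/2$. They use the score to motivate a threshold on window counts, and then identify $\mathcal X$ by voting over windows. In their simulations, a score-based estimator does worse than the windowed one.

The score does look like a poor statistic. Its value is dominated by the last few steps, so thresholding it gives an error that never tends to zero. At $\beta=1/2$, however, its binary digits spell out the activity history. For $\beta<1/2$ this encoding breaks down, because different histories produce overlapping ranges of scores. Our question is: *for which gains does one reading of the scores still determine $\mathcal X$, and how long must the server wait before taking it?*

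The theory of testing with finite memory [2], [3] does not cover this problem. There the designer chooses the update rule and the number of states is limited. Here the rule is fixed, and information is lost only when histories collide.

The stationary law $\mu_p$ of (1) at participation rate $p$ is a biased Bernoulli convolution [4]. Hochman [5] determined its dimension, and Shmerkin [6] proved its absolute continuity in the supercritical range, both outside zero-dimensional sets of parameters. Recent preprints treat parameters that these theorems leave out [7], [8]. Our impossibility result follows quickly from [6]. In the other direction, dimension formulas show that $\mu_p$ and $\mu_q$ are mutually singular when their dimensions differ. This gives no waiting time. It also cannot separate $p$ from $1-p$, since $\mu_{1-p}$ is a reflection of $\mu_p$. The heterogeneous classes of [1] always contain such a pair, and the rates simulated there are $1/4$ and $3/4$.

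We instead count collisions between histories, using Shmerkin's $L^q$ theorem [9] for the measure generated by their differences. The idea of bounding intersections through Frostman exponents comes from [9]. We combine it with the method of types and Gallager's tilting [10], [11]. For Pisot gains we start from Erdős's observation [12] that the Fourier transform does not decay.

We obtain three results, all for $\beta<1/2$ and rates bounded away from 0 and 1.

1. Outside a zero-dimensional set of gains, recovery is possible above $\beta_c$ and impossible below it (Theorems 1 and 2). The positive half holds for every rational gain.
2. For symmetric classes and non-exceptional gains in an explicit interval above $\beta_c$, the optimal error exponent equals the source-coding exponent at rate $-\log(1-\beta)$. For general classes the two agree to first order as $\beta\downarrow\beta_c$ (Theorem 3).
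3. Every Pisot gain permits recovery, however small the gap between the classes (Theorem 4).

We have not found these results, or the mutual singularity of $\mu_p$ and $\mu_{1-p}$ that they imply, in the literature.

## II. Problem Formulation and Decoding Algorithm

Logarithms are natural, $H$ is binary entropy, and $D(\cdot\|\cdot)$ is binary relative entropy.

*Activity model.* The variables $s_i(t)$ are independent Bernoulli$(p_i)$. Fix $0<\kappa\le p_{\rm N}<p_{\rm P}\le1-\kappa$ and assume
$$p_i\in I_{\rm P}:=[p_{\rm P},1-\kappa]\quad(i\in\mathcal X),\qquad p_i\in I_{\rm N}:=[\kappa,p_{\rm N}]\quad(i\notin\mathcal X).$$
The server knows $\beta$, $I_{\rm N}$ and $I_{\rm P}$. It does not know the rates, the initial scores, or $|\mathcal X|$. The classes are *symmetric* if $p_{\rm P}=1-p_{\rm N}$. Put
$$\gamma:=1-\beta,\quad \ell:=\log\frac1\gamma,\quad p_*:=\min\{p_{\rm N},1-p_{\rm P}\},\quad h:=H(p_*),\quad\beta_c:=1-e^{-h}.$$
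Then $h=\min\{H(p_{\rm N}),H(p_{\rm P})\}$ and $\beta_c<1/2$. Also, $\beta>\beta_c$ exactly when $\ell>h$. Replacing $(s,a)$ by $(1-s,1-a)$ exchanges the classes, so in the proofs we assume $p_*=p_{\rm N}<1/2$.

*Scores and words.* For one agent, let $w_k=s(t-1-k)$ for $0\le k<t$. Then
$$a(t)=\pi(w)+\gamma^ta(0),\qquad\pi(w):=\beta\sum_kw_k\gamma^k.\tag{2}$$
Thus $a(t)$ lies in $J(w):=[\pi(w),\pi(w)+\gamma^t]$. For $\beta\ge1/2$ these intervals have disjoint interiors, and the score reveals $w$ whenever $0<a(0)<1$. **From now on $0<\beta<1/2$.**

The stationary law $\mu_p$ is the law of $\pi(w)$ for an infinite Bernoulli$(p)$ word. Its support is $[0,1]$. The unknown initial score represents activity before time 0, and it matters: with $a(0)$ known and exact arithmetic, a generic gain would reveal $w$.

*Two results on self-similar measures.* Call $\beta$ *separated* if there is $c\in(0,1)$ such that, for infinitely many $n$, every nonzero polynomial $P$ of degree less than $n$ with coefficients in $\{0,\pm1,\pm2\}$ satisfies $|P(\gamma)|\ge c^n$. The set $\mathcal E_1$ of non-separated gains has Hausdorff dimension zero [5, Thm. 1.8]. It contains no rational number. Indeed, a rational $\gamma\in(1/2,1)$ has reduced denominator $b\ge3$, so $P(\gamma)\ne0$ by the rational root theorem, and $|P(\gamma)|\ge b^{-n}$.

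**Fact 1** ([9, Thm. 6.2 and Lemma 1.7]). *Let $\nu$ be the self-similar measure of finitely many maps $x\mapsto gx+t_j$, $0<g<1$, with positive probabilities $c_j$. Suppose that for some $\delta>0$ and infinitely many $k$, the compositions indexed by distinct words of length $k$ have translations at least $\delta^k$ apart. Then for each $s<\min\{1,\log(\max_jc_j)/\log g\}$ there is $C$ such that $\nu([x-r,x+r])\le Cr^s$ for all $x$ and all $0<r\le3$.*

**Fact 2** ([6, Thm. 1.1], with equivalence from [13], [4]). *There is a set $\mathcal E_2$ of Hausdorff dimension zero such that, for $\beta\notin\mathcal E_2$ and every $r$ with $H(r)>\ell$, the measure $\mu_r$ is equivalent to Lebesgue measure on $[0,1]$.*

*List decoding.* Take $t=RW$ and cut each word into $R$ windows of length $W$. The *profile* of a word is the vector $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_R)$ of the fractions of ones in its windows. For $\sigma\in\{0,1/W,\dots,1\}$, set
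$$m_\sigma:=\binom W{\sigma W},\qquad u_\sigma:=\max_{p\in I_{\rm N}}p^{\sigma W}(1-p)^{(1-\sigma)W},\qquad v_\sigma:=\max_{q\in I_{\rm P}}q^{\sigma W}(1-q)^{(1-\sigma)W}.$$
Note that $m_\sigma u_\sigma\le1$ and $m_\sigma v_\sigma\le1$. A bold subscript denotes the product over windows, as in $u_{\boldsymbol\sigma}=\prod_ju_{\sigma_j}$.

> **Algorithm 1: Score decoder** (applied to each agent separately)
>
> 1. Find the cell $I=[k\gamma^t,(k+1)\gamma^t)$, $k\in\mathbb Z$, that contains $a_i(t)$.
> 2. Form the list $\mathcal L(I)=\{w\in\{0,1\}^t:J(w)\cap I\ne\emptyset\}$.
> 3. Compute $\Lambda_{\rm N}(I)=\sum_{w\in\mathcal L(I)}u_{\boldsymbol\sigma(w)}$ and $\Lambda_{\rm P}(I)=\sum_{w\in\mathcal L(I)}v_{\boldsymbol\sigma(w)}$.
> 4. Declare agent $i$ persistent if and only if $\Lambda_{\rm P}(I)\ge\Lambda_{\rm N}(I)$.

For $t=O(\log N)$, the cell index has $O(\log N)$ bits, and only polynomially many words are examined.

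*Problem statement.* Let $P_e(t)$ be the infimum, over rules that classify one agent from $a(t)$, of the worst-case error probability over rates and initial scores. It is nonincreasing in $t$, since any intermediate score is an admissible initial score. Define
$$E_-:=\liminf_{t\to\infty}\tfrac1t\log\tfrac1{P_e(t)},\qquad E_+:=\limsup_{t\to\infty}\tfrac1t\log\tfrac1{P_e(t)}.$$
Fix $\rho\in(0,1)$. The *waiting time* $T(N)$ is the least $t$ at which some function of $(a_1(t),\dots,a_N(t))$ equals $\mathcal X$ with probability at least $1-\rho$, for every $\mathcal X$ and all admissible rates and initial scores. If there is no such $t$, then $T(N)=\infty$. A union bound gives
$$\limsup_{N\to\infty}T(N)/\log N\le1/E_-.\tag{3}$$
Our aim is to determine $E_\pm$ and $T(N)$.

## III. Identification Above the Critical Gain

For $\alpha\ge0$, let
$$S_\alpha:=p_*^{1/(1+\alpha)}+(1-p_*)^{1/(1+\alpha)},\qquad r_\alpha:=p_*^{1/(1+\alpha)}/S_\alpha,\qquad G(\alpha):=\alpha\ell-(1+\alpha)\log S_\alpha.$$
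As $\alpha$ goes from 0 to $\infty$, $r_\alpha$ increases from $p_*$ to $1/2$. Direct expansion gives
$$D(r\|p_*)-\alpha H(r)=(1+\alpha)\big[D(r\|r_\alpha)-\log S_\alpha\big].$$
Taking $r=r_\alpha$ and then $r=p_*$ yields
$$G(\alpha)=D(r_\alpha\|p_*)+\alpha\big(\ell-H(r_\alpha)\big)\le\alpha(\ell-h).\tag{4}$$
With $g:=p_{\rm P}-p_{\rm N}$, we also define the positive margins
$$\Delta:=\min\{2g^2/9,\ \kappa g/3\},\qquad\Delta':=-\log\max\{1-\kappa,\ 2\sqrt{p_*(1-p_*)}\}.$$

### A. Layer 1: One Window

For $d\in\{-1,0,1\}^W$, let $c_{\sigma\tau}(d)$ count the pairs $w,w'\in\{0,1\}^W$ that have fractions of ones $\sigma,\tau$ and satisfy $w'-w=d$. On functions $c:\{-1,0,1\}^W\to\mathbb R$, define the norm
$$M(c):=\max\{\gamma^W\|c\|_1,\ \|c\|_\infty\}.$$
Write $n_{\sigma\tau}:=\|c_{\sigma\tau}\|_\infty$, so that
$$M_{\sigma\tau}:=M(c_{\sigma\tau})=\max\{\gamma^Wm_\sigma m_\tau,\ n_{\sigma\tau}\}.$$
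The first term is the number of collisions expected if words were assigned to $\gamma^{-W}$ cells at random. The second is the number that a single difference pattern can cause.

**Lemma 1** (One-window bounds). *Let $\alpha\in(0,1]$. For all $\sigma,\tau$,*
$$m_\sigma u_\sigma\,(M_{\sigma\tau}v_\tau)^\alpha\le e^{-W\min\{G(\alpha),\alpha\Delta\}}.\tag{5}$$
*If the classes are symmetric, then also*
$$(m_\sigma u_\sigma m_\tau v_\tau)^{\frac{1-\alpha}2}\big(M_{\sigma\tau}\sqrt{u_\sigma v_\tau}\big)^\alpha\le e^{-W\min\{G(\alpha),\alpha\Delta'\}}.\tag{6}$$

*Proof.* Let $p\in I_{\rm N}$ and $q\in I_{\rm P}$ attain $u_\sigma$ and $v_\tau$.

*Case 1: $M_{\sigma\tau}=\gamma^Wm_\sigma m_\tau$.* By the binomial theorem and $p\le p_*<1/2$,
$$m_\sigma u_\sigma^{1/(1+\alpha)}\le\big(p^{1/(1+\alpha)}+(1-p)^{1/(1+\alpha)}\big)^W\le S_\alpha^W.$$
Therefore
$$\gamma^{\alpha W}m_\sigma^{1+\alpha}u_\sigma\le e^{-WG(\alpha)}.\tag{7}$$
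The left side of (5) is the left side of (7) times $(m_\tau v_\tau)^\alpha\le1$. For symmetric classes, (7) also holds with $m_\tau,v_\tau$ in place of $m_\sigma,u_\sigma$. The geometric mean of these two inequalities gives (6).

*Case 2: $M_{\sigma\tau}=n_{\sigma\tau}$.* Let $d$ attain $n_{\sigma\tau}$. Since $\alpha\le1$, the left side of (5) is at most $(m_\sigma u_\sigma\cdot n_{\sigma\tau}v_\tau)^\alpha$. Both factors are at most 1, because $n_{\sigma\tau}\le m_\tau$. One of them is at most $e^{-W\Delta}$:

- If $\sigma\ge p_{\rm N}+g/3$, Hoeffding's inequality gives $m_\sigma u_\sigma\le e^{-2Wg^2/9}$.
- If $\tau\le p_{\rm P}-g/3$, it gives $n_{\sigma\tau}v_\tau\le m_\tau v_\tau\le e^{-2Wg^2/9}$.
- Otherwise $\tau-\sigma>g/3$, so more than $gW/3$ entries of $d$ equal 1. Every counted $w'$ has ones in these positions. Hence $n_{\sigma\tau}v_\tau\le q^{gW/3}\le e^{-\kappa gW/3}$.

This proves (5).

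For (6), observe that
$$n_{\sigma\tau}\sqrt{u_\sigma v_\tau}\le\sum_{w'-w=d}\sqrt{\Pr\nolimits_p(w)\Pr\nolimits_q(w')},$$
where the sum runs over all binary pairs with difference $d$. The sum factors over coordinates. A coordinate with $d_k\ne0$ contributes $\sqrt{(1-p)q}$ or $\sqrt{p(1-q)}$, and both are at most $1-\kappa$. A coordinate with $d_k=0$ contributes
$$\sqrt{pq}+\sqrt{(1-p)(1-q)}=\cos(\arcsin\sqrt q-\arcsin\sqrt p)\le2\sqrt{p_*(1-p_*)},$$
since $p\le p_*$ and $q\ge1-p_*$. The sum is thus at most $e^{-W\Delta'}$, and (6) follows. ∎

### B. Layer 2: Many Windows

Call two words of length $t$ *close* if $|\pi(w)-\pi(w')|\le2\gamma^t$. Any two words in the same list $\mathcal L(I)$ are close. Let $Z_{\boldsymbol\sigma\boldsymbol\tau}$ be the number of close ordered pairs with profiles $\boldsymbol\sigma$ and $\boldsymbol\tau$.

**Lemma 2** (Collision count). *If $\beta$ is separated, there is $C=C(\beta,W)\ge1$ such that, for all $R$ and all profiles,*
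$$Z_{\boldsymbol\sigma\boldsymbol\tau}\le C\,[2(W+1)^2]^R\prod_{j=1}^RM_{\sigma_j\tau_j}.$$

*Proof.* Put $c:=\sum_{\sigma,\tau}c_{\sigma\tau}/M_{\sigma\tau}$. This function is positive everywhere, and $M(c)\le(W+1)^2$ by the triangle inequality. Let $\nu$ be the law of $\pi(d)$, where $d$ is an infinite word whose windows are independent with law $c/\|c\|_1$.

The measure $\nu$ is self-similar for the maps $x\mapsto\gamma^Wx+\pi(d)$, $d\in\{-1,0,1\}^W$. These maps satisfy the hypothesis of Fact 1. Indeed, the translations of two compositions of length $k$ differ by $\beta P(\gamma)$, where $P\ne0$ has degree less than $kW$ and coefficients in $\{0,\pm1,\pm2\}$. It suffices to take $k=\lfloor n/W\rfloor$ for the values of $n$ in the definition of a separated gain.

Choose $s$ with $\gamma^{Ws}=2M(c)/\|c\|_1$. This $s$ is in the range allowed by Fact 1. The entries of $d$ after the first $t=RW$ change $\pi(d)$ by at most $\gamma^t$. Writing $d^1,\dots,d^R$ for the windows of a word of length $t$, we obtain
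$$\sum_{d:\,|\pi(d)|\le2\gamma^t}\ \prod_{j=1}^Rc(d^j)\le\|c\|_1^R\,\nu([-3\gamma^t,3\gamma^t])\le C\,(2M(c))^R.$$
Now $Z_{\boldsymbol\sigma\boldsymbol\tau}$ is the same sum with $c_{\sigma_j\tau_j}$ as the $j$th factor, and $c_{\sigma_j\tau_j}\le M_{\sigma_j\tau_j}c$. ∎

**Theorem 1** (Recovery from one reading). *Let $\beta\in(\beta_c,1/2)$ be separated, for instance rational. For every $\alpha\in(0,1]$,*
$$E_-\ge\frac{\min\{G(\alpha),\alpha\Delta\}}{1+\alpha}.\tag{8}$$
*If the classes are symmetric, then also*
$$E_-\ge\min\{G(\alpha),\alpha\Delta'\}.\tag{9}$$
*Algorithm 1 attains these bounds up to a loss that tends to zero as $W\to\infty$. In particular, $E_->0$ and $T(N)=O(\log N)$.*

*Proof.* A non-persistent agent produces the word $w$ with probability at most $u_{\boldsymbol\sigma(w)}$. Whatever its initial score, $a(t)$ therefore lies in $I$ with probability at most $\Lambda_{\rm N}(I)$. The same holds for a persistent agent with $\Lambda_{\rm P}(I)$. Both error probabilities of Algorithm 1 are thus at most
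$$\sum_I\min\{\Lambda_{\rm N}(I),\Lambda_{\rm P}(I)\}\le\sum_{\boldsymbol\sigma,\boldsymbol\tau}O_{\boldsymbol\sigma\boldsymbol\tau},\qquad O_{\boldsymbol\sigma\boldsymbol\tau}:=\sum_I\min\{\Lambda^{\boldsymbol\sigma}_{\rm N}(I),\Lambda^{\boldsymbol\tau}_{\rm P}(I)\}.$$
Here a superscript restricts the sum to words of that profile.

Each word belongs to at most two lists. A word of profile $\boldsymbol\sigma$ appears in a nonzero term of $O_{\boldsymbol\sigma\boldsymbol\tau}$ only if it is close to a word of profile $\boldsymbol\tau$, and vice versa. Hence
$$O_{\boldsymbol\sigma\boldsymbol\tau}\le2\min\{m_{\boldsymbol\sigma}u_{\boldsymbol\sigma},\ m_{\boldsymbol\tau}v_{\boldsymbol\tau},\ Z_{\boldsymbol\sigma\boldsymbol\tau}u_{\boldsymbol\sigma},\ Z_{\boldsymbol\sigma\boldsymbol\tau}v_{\boldsymbol\tau}\}.$$

Bound this minimum by a weighted geometric mean of its four entries. For (8), use the weights $(\frac1{1+\alpha},0,0,\frac\alpha{1+\alpha})$. For (9), use $(\frac{1-\alpha}2,\frac{1-\alpha}2,\frac\alpha2,\frac\alpha2)$. After Lemma 2 is inserted, the mean factors over windows, and the factors are bounded using (5) or (6), respectively.

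There are $(W+1)^{2R}$ pairs of profiles. If $E_0$ denotes the right side of (8) or (9), it follows that
$$P_e(RW)\le2C\,[2(W+1)^4]^R\,e^{-RWE_0}.$$
Since $P_e$ is nonincreasing, $E_-\ge E_0-W^{-1}\log[2(W+1)^4]$. Letting $W\to\infty$ proves both bounds.

Finally, $\ell>h$ implies $H(r_\alpha)<\ell$ for small $\alpha>0$. Then $G(\alpha)>0$ by (4), so $E_->0$, and (3) bounds $T(N)$. ∎

**Remark 1** (Interpretation). The score behaves like a hash of the history that retains $\ell$ nats per step. Recovery is possible when this rate exceeds the entropy of the more predictable class. No threshold on the score can replace the decoder. If $\gamma^m<1/2$, then $m$ active steps in a row push the score above $1/2$, and $m$ inactive steps push it below. Every threshold rule therefore has worst-case error at least $p_*^m$ for all $t\ge m$.

**Remark 2** (Tracking). The tracking bound of [1, Thm. 2] uses the identification stage only through the event of exact recovery. Under the bounded-drift assumption made there, it applies unchanged to the set returned by Algorithm 1.

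## IV. Lower Bounds and the Sharp Waiting Time

For $\beta\in(\beta_c,1/2)$, let $r(\beta)\in(p_*,1/2)$ solve $H(r)=\ell$, and put
$$E(\beta):=D\big(r(\beta)\,\|\,p_*\big).$$
This is the optimal error exponent for compressing a Bernoulli$(p_*)$ source at rate $\ell$ [11].

**Theorem 2** (Converse). *Let $\beta\in(0,1/2)\setminus\mathcal E_2$.*

1. *If $\beta<\beta_c$, there is $c>0$ such that $P_e(t)\ge c$ for all $t$. At every time, every rule based on the $N$ current scores has worst-case probability of exact recovery at most $(1-c)^N$. Hence $T(N)=\infty$ for large $N$.*
2. *If $\beta>\beta_c$, then $E_+\le E(\beta)$ and $\liminf_NT(N)/\log N\ge1/E(\beta)$.*

*Proof.* Note that $p_*\in I_{\rm N}$ and $1-p_*\in I_{\rm P}$. Choose $r\in[p_*,1/2]$ with $H(r)>\ell$. By Fact 2,
$$\omega:=\inf_A\big[\mu_r(A)+\mu_{1-r}(A^c)\big]>0,$$
where $A$ ranges over Borel sets.

Draw the agents independently from the following prior. With probability $1/2$, an agent has rate $p_*$ and initial score distributed as $\mu_r$. Otherwise it has rate $1-p_*$ and initial score distributed as $\mu_{1-r}$. Let $P_t$ and $Q_t$ be the two resulting laws of $a(t)$. The Bayes error for one agent is
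$$\varepsilon_t=\tfrac12\inf_A[P_t(A)+Q_t(A^c)]\le P_e(t).$$
The pairs (label, score) are independent across agents, so the posterior law of the labels is a product. The largest possible probability of guessing all labels is therefore $(1-\varepsilon_t)^N$. The worst-case probability is no larger.

If $\beta<\beta_c$, take $r=p_*$. The scores are then stationary, so $\varepsilon_t=\omega/2$ for all $t$. This proves part 1.

If $\beta>\beta_c$, take $r>r(\beta)$ and $\eta>0$. Under rate $r$ and initial law $\mu_r$, the score $a(t)$ has law $\mu_r$. Under the same law, $t^{-1}\log(\Pr_r(w)/\Pr_{p_*}(w))\to D(r\|p_*)$ in probability. A change of measure gives, uniformly in $A$,
$$P_t(A)\ge e^{-t(D(r\|p_*)+\eta)}\big(\mu_r(A)-o(1)\big).$$
For every $t$ we also have $P_t\ge\kappa^t\mu_r$. The same two bounds relate $Q_t$ to $\mu_{1-r}$. Consequently there is $c'>0$ such that
$$\varepsilon_t\ge c'e^{-t(D(r\|p_*)+\eta)}\qquad\text{for all }t.$$
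Recovery with probability $1-\rho$ requires $N\varepsilon_t\le-\log(1-\rho)$. Letting $\eta\downarrow0$ and $r\downarrow r(\beta)$ proves part 2. ∎

Let $\alpha_\beta>0$ be defined by $r_{\alpha_\beta}=r(\beta)$. Recall that $r_1=\sqrt{p_*}/(\sqrt{p_*}+\sqrt{1-p_*})$, and set
$$\beta_1:=1-\max\{e^{-H(r_1)},\ (1-\kappa)e^{-h}\}\in(\beta_c,1/2).$$

**Theorem 3** (Sharp waiting time). *Let $\beta\notin\mathcal E_1\cup\mathcal E_2$.*

1. *If the classes are symmetric and $\beta_c<\beta\le\beta_1$, then*
$$E_-=E_+=E(\beta),\qquad\lim_{N\to\infty}\frac{T(N)}{\log N}=\frac1{D(r(\beta)\|p_*)}.$$
2. *For arbitrary classes and $\beta>\beta_c$ close enough to $\beta_c$, all limit points of $T(N)/\log N$ lie between $1/E(\beta)$ and $(1+\alpha_\beta)/E(\beta)$. As $\beta\downarrow\beta_c$, both bounds are*
$$(1+o(1))\,\frac{2V}{(\ell-h)^2},\qquad V:=p_*(1-p_*)\log^2\frac{1-p_*}{p_*}.$$

*Proof.* By (4),
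$$G(\alpha_\beta)=E(\beta)\le\alpha_\beta(\ell-h).\tag{10}$$

For part 1, the condition $\beta\le\beta_1$ says that $\alpha_\beta\le1$ and $\ell-h\le-\log(1-\kappa)$. With $x=1-2p_*$, we also have
$$\ell-h<\log2-h=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}\le\sum_{k\ge1}\frac{x^{2k}}{2k}=-\log\big(2\sqrt{p_*(1-p_*)}\big).$$
So $\ell-h\le\Delta'$. By (10), the bound (9) at $\alpha=\alpha_\beta$ reads $E_-\ge E(\beta)$. Theorem 2 and (3) complete part 1.

For part 2, when $\beta$ is close to $\beta_c$ we have $\alpha_\beta\le1$ and $\ell-h\le\Delta$. Then (8) and (10) give $E_-\ge E(\beta)/(1+\alpha_\beta)$, and the two bounds follow from (3) and Theorem 2. As $\beta\downarrow\beta_c$,
$$\alpha_\beta\to0,\qquad r(\beta)-p_*\sim\frac{\ell-h}{H'(p_*)},\qquad E(\beta)\sim\frac{(r(\beta)-p_*)^2}{2p_*(1-p_*)}.$$
This gives the stated asymptotics. ∎

**Remark 3** (Interpretation). In part 1, the optimal error has the same exponent as the event that an agent's empirical entropy exceeds $\ell$. On this range, the fixed linear filter (1) is as reliable, to exponential order, as the best source code of the same rate.

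## V. Identification at Pisot Gains

The exceptional set in Theorem 2 cannot be removed. In this section $\theta:=1/\gamma\in(1,2)$ is a *Pisot number*: an algebraic integer whose other conjugates have modulus less than 1. For $k\ge1$, the number $\theta^k>1$ has a conjugate of modulus less than 1. Hence $\theta^k$ is irrational for all $k\ne0$.

Write $z(x):=e^{2\pi ix}$, and let $\|x\|$ be the distance from $x$ to $\mathbb Z$. Let $\zeta<1$ bound both $\gamma$ and the moduli of the other conjugates of $\theta$. Traces of algebraic integers are integers, so for each $\xi\in\mathbb Z[\theta]$,
$$\|\xi\theta^k\|\le C_\xi\,\zeta^{|k|}\qquad(k\in\mathbb Z).\tag{11}$$
The product
$$\Phi_\xi(p):=\prod_{k\in\mathbb Z}\big(1-p+p\,z(\xi\theta^k)\big)$$
therefore converges and is continuous in $p$.

We use Bohr's theorem on mean motion (see [14]). Suppose $F:\mathbb R\to\mathbb C$ is continuous, $|F|=1$, and for every $\eta>0$ the set $\{\xi:\sup_x|F(x+\xi)-F(x)|\le\eta\}$ is relatively dense. Then any continuous argument of $F$ is the sum of a linear function and a bounded one.

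**Lemma 3** (The products determine the rate). *If $p\ne q$ lie in $(0,1)$, then $\Phi_\xi(p)\ne\Phi_\xi(q)$ for some $\xi\in\mathbb Z[\theta]$.*

*Proof.* The quantity
$$|\Phi_1(p)|^2=\prod_{k\in\mathbb Z}\big(1-4p(1-p)\sin^2\pi\theta^k\big)$$
is positive and strictly decreasing in $p(1-p)$. It remains to treat $q=1-p$ with $p<1/2$. Suppose that all the products agree.

Let $\psi(x):=\arg(1-p+pz(x))\in(-\pi/2,\pi/2)$. This function is smooth, odd, 1-periodic, and not identically zero. Put
$$B(x):=\frac{p+(1-p)z(x)}{1-p+pz(x)}=e^{2\pi ix-2i\psi(x)}.$$
No factor of $\Phi_\xi(p)$ vanishes, so our supposition says that $\prod_{k\in\mathbb Z}B(\xi\theta^k)=1$ for all $\xi\in\mathbb Z[\theta]$. Define the continuous functions
$$\Psi(x):=\sum_{k\ge1}\psi(\theta^{-k}x),\qquad F(x):=\prod_{k\ge1}B(\theta^{-k}x)=\exp\Big(\frac{2\pi ix}{\theta-1}-2i\Psi(x)\Big).$$
For $x\in\mathbb Z[\theta]$ we then have $F(x)=\prod_{k\ge0}\overline{B(x\theta^k)}$. Since $B$ is unimodular, Lipschitz and 1-periodic,
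$$|F(x+\xi)-F(x)|\le\operatorname{Lip}(B)\sum_{k\ge0}\|\xi\theta^k\|\qquad(x,\xi\in\mathbb Z[\theta]).\tag{12}$$
As $\mathbb Z[\theta]$ is dense in $\mathbb R$, (12) extends to all real $x$.

The Minkowski embedding of $\mathbb Z[\theta]$ is a full lattice. So there is $L$ such that every real number is within $L$ of an element of $\mathbb Z[\theta]$ whose other conjugates have modulus at most $L$. Multiplying these elements by $\theta^m$ gives a relatively dense set on which the right side of (12) is uniformly $O(\zeta^m)$.

By Bohr's theorem, $\Psi$ is linear plus bounded. Since $|\psi(x)|\le C\min\{1,|x|\}$, we also have $\Psi(x)=O(\log(2+|x|))$. Thus $\Psi$ is bounded, and the sums
$$\sum_{k=0}^{n-1}\psi(\theta^kx)=\Psi(\theta^nx)-\Psi(x)$$
are bounded uniformly in $n$ and $x$.

On the other hand, $\psi$ has mean zero, and for $j\ne k$ the line $x\mapsto(\theta^jx,\theta^kx)$ is equidistributed modulo $\mathbb Z^2$. The mean square of the sum over $x\in\mathbb R$ is therefore $n\int_0^1\psi^2$. This is unbounded in $n$, a contradiction. ∎

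**Theorem 4** (Recovery at Pisot gains). *If $1/(1-\beta)$ is a Pisot number in $(1,2)$, then $E_->0$ and $T(N)=O(\log N)$, for every choice of $0<\kappa\le p_{\rm N}<p_{\rm P}\le1-\kappa$.*

*Proof.* By Lemma 3 and compactness, there are a finite set $\Xi\subset\mathbb Z[\theta]$ and $\eta>0$ such that
$$\max_{\xi\in\Xi}|\Phi_\xi(p)-\Phi_\xi(q)|>2\eta\qquad(p\in I_{\rm N},\ q\in I_{\rm P}).$$
From the single reading $a(t)$, compute
$$\widehat\Phi_\xi:=\frac1t\sum_{k=0}^{t-1}z\big(\xi\theta^ka(t)/\beta\big),\qquad\xi\in\Xi.$$
By (2) and (11), at rate $p$ the $k$th term has expectation
$$z\big(\xi\theta^{k-t}a(0)/\beta\big)\prod_{m=k-t+1}^k\big(1-p+pz(\xi\theta^m)\big)=\Phi_\xi(p)+O(\zeta^k+\zeta^{t-k}).$$
Hence $\mathbb E\widehat\Phi_\xi=\Phi_\xi(p)+O(1/t)$, uniformly in $p$ and $a(0)$.

Changing one activity indicator changes $\widehat\Phi_\xi$ by at most $t^{-1}\sum_{m\in\mathbb Z}|z(\xi\theta^m)-1|=O(1/t)$. McDiarmid's bounded-differences inequality [15], applied to the real and imaginary parts, gives
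$$\Pr\Big(\max_{\xi\in\Xi}|\widehat\Phi_\xi-\Phi_\xi(p)|>\eta\Big)\le Ce^{-ct},$$
with $C,c>0$ independent of $p$ and $a(0)$.

Declare the agent persistent exactly when $\max_\xi|\widehat\Phi_\xi-\Phi_\xi(q)|\le\eta$ for some $q\in I_{\rm P}$. This rule is correct outside the event above. Thus $E_-\ge c$, and (3) applies. ∎

**Corollary 1** (Stationary laws). *Let $\beta\in(0,1/2)$, and let $p\ne q$ lie in $(0,1)$. Then $\mu_p$ and $\mu_q$ are mutually singular in each of the following cases:*

1. *$\beta$ is separated and $\min\{H(p),H(q)\}<\ell$;*
2. *$1/(1-\beta)$ is a Pisot number.*

*Proof.* Take $\{p_{\rm N},p_{\rm P}\}=\{p,q\}$ and $\kappa$ small, and draw $a(0)$ from the stationary law. Theorem 1 or Theorem 4 then gives tests between $\mu_p$ and $\mu_q$ with arbitrarily small errors. ∎

## VI. Numerical Example

Take $p_{\rm N}=1/4$ and $p_{\rm P}=3/4$, the rates simulated in [1], and allow heterogeneity with $\kappa=0.1$. Then
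$$\beta_c=1-3^{3/4}/4\approx0.4301,\qquad\beta_1\approx0.4815.$$
Evaluating the formulas gives the following values.

| $\beta$ | $r(\beta)$ | $E(\beta)$ | $1/E(\beta)$ |
|---|---|---|---|
| 0.45 | 0.2852 | 0.0032 | 311 |
| 0.46 | 0.3064 | 0.0081 | 123 |
| 0.48 | 0.3609 | 0.0302 | 33 |

These gains are rational, so the last column bounds $\limsup T(N)/\log N$ from above. The constant $1/E(\beta)$ is exact for all gains in $(\beta_c,\beta_1]$ outside a zero-dimensional set, but we do not decide whether these three gains avoid $\mathcal E_2$.

For comparison, the window-vote guarantee of [1], with the parameters chosen there, is about $71\log(N/\rho)$ steps. Our bounds are asymptotic, since the constant in Fact 1 is not explicit.

For almost every gain below $\beta_c$, no waiting time suffices once $N$ is large. Nevertheless, Theorem 4 gives recovery in $O(\log N)$ steps at $\beta\approx0.382$, where $\theta^2=\theta+1$, and at $\beta\approx0.245$, where $\theta^3=\theta+1$.

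## VII. Conclusion

For rates bounded away from 0 and 1 and gains below $1/2$, one reading of the activity scores identifies the persistent agents above $\beta_c$ and fails below it, apart from a zero-dimensional set of gains. Pisot gains permit recovery on both sides of $\beta_c$. For symmetric classes we found the exact waiting-time constant at non-exceptional gains in $(\beta_c,\beta_1]$. For gains in $(\beta_1,1/2)$ and for asymmetric classes, our upper and lower bounds need not match, and the exact constant remains open.
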